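# Simultaneous Unitary Similarity and Equivalence in deterministic matrix multiplication time, in exact arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for the Simultaneous Unitary Similarity (S.U.S) problem: given complex $n\times n$ matrices $A_l,B_l$, $1\le l\le p$, find a unitary $U$ with $UA_lU^*=B_l$ for all $l$, or report that there is none. We count exact real operations and allow an instruction for the roots of a real-rooted polynomial. The cost is $O(pn^3)$ with classical linear algebra and $O(pn^{\omega+\varepsilon})$ with fast matrix multiplication. This improves the $O(pn^4)$ bound of Harikrishna, Rao and Ramakrishnan.

For fixed $\kappa\ge0$ and $p=\lceil n^\kappa\rceil$ the cost is $O(n^{\omega_\kappa+\varepsilon})$, where $\omega_\kappa$ is the exponent of multiplying an $n\times n$ matrix by an $n\times n^{1+\kappa}$ matrix. We prove that every deterministic algorithm in this model needs $\Omega(n^{\omega_\kappa})$ operations merely to decide the problem. The exponent is therefore optimal for every $\kappa$.

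The algorithm computes a canonical form and the decomposition into irreducible tuples. It also solves the Simultaneous Unitary Equivalence (S.U.Eq) problem for $n'\times n$ matrices, with $n+n'$ in place of $n$ in the upper bounds.

## 1 Introduction

The classification of matrix tuples under a common unitary change of basis is a classical problem of linear algebra. Its algorithmic form is the S.U.S problem. The S.U.Eq problem asks instead for two unitaries with $U'A_lU^*=B_l$, and allows rectangular matrices. Deciding whether one quantum gate takes several given states to given targets is an instance of S.U.S.

Specht [2] and Wiegmann [3] characterized unitary similarity by traces of words; see also [4]. Littlewood [5], Radjavi [6] and Sergeichuk [7] obtained canonical forms by repeatedly refining a block structure. After adjoining adjoints, the decision problem is a case of module isomorphism, which has polynomial algorithms [9, 10]. There are also randomized methods for decomposing matrix algebras [11, 12], a polynomial algorithm for an approximate version of S.U.Eq [13], and polynomial-time canonical forms for tuples over finite fields [14].

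The best explicit deterministic worst-case bound for S.U.S that we know is $O(pn^4)$, due to Harikrishna, Rao and Ramakrishnan [1]. Their algorithm has up to $n$ iterations, and it counts diagonalization as a step of cubic cost.

Let $\omega_\kappa=\omega(1,1,1+\kappa)$ be the rectangular matrix multiplication exponent, so that $\omega_0=\omega$. In the exact model of Section 3.1 we prove the following, for every fixed $\kappa\ge0$ and $\varepsilon>0$.

1. **Upper bound (Theorems 3 and 4).** A canonical form, together with a unitary that produces it, can be computed deterministically at cost
$$O\big((p+n^\kappa)\,n^{\omega_\kappa-\kappa+\varepsilon}\big).$$
For $\kappa=0$ this is $O(pn^{\omega+\varepsilon})$. Classical linear algebra gives $O(pn^3)$.
2. **Lower bound (Theorem 5).** For $p=\lceil n^\kappa\rceil$, deciding S.U.S deterministically costs $\Omega(n^{\omega_\kappa})$. This remains true if a certificate, such as $U$ itself, is supplied for free.

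It is known that $\omega<2.372$ [15], and a recent preprint [16] gives $\omega\le9/4$. Moreover $\omega_\kappa-\kappa\to2$ as $\kappa\to\infty$ [17]. So once $p$ exceeds a sufficiently large power of $n$, depending on $\varepsilon$, the cost is $O(pn^{2+\varepsilon})$. This is nearly linear in the input size.

An iteration of [1] is guaranteed to create one more block. A round of our algorithm instead reduces the bound on the size of *all* remaining blocks by a factor $2/3$. The obstacle is that every available operator may be a scalar plus a matrix of small rank, so that no single diagonalization makes much progress. We accumulate these small defects. Either they add up to a balanced split, or a large subspace avoids all of them and generates a summand that is completely solved. A balanced split of one block then spreads to the blocks joined to it by maps of large rank.

Section 2 describes the algorithm, Section 3 proves both complexity bounds, and Section 4 discusses the canonical form.

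Several ingredients come from earlier work. Transport along a spanning tree appears in [5, 7, 8] and in [1], whose terminology we adapt. There the edges are nonzero scalars or multiples of unitaries, whereas ours may be singular and rectangular. Lemma 3 is modelled on the cancellation step of the Boyer–Moore majority vote [18]. Reductions from matrix multiplication to algebraic decision problems go back to Lickteig [19] and to Bürgisser, Karpinski and Lickteig [20], and truncation at second order is due to Strassen [21]. We prove in full the version that we need, which allows root extraction and certificates.

## 2 Algorithms for S.U.S and S.U.Eq problems

We process one tuple $A=(A_1,\dots,A_p)$ at a time. The *Hermitian parts* of an operator $M$ are $(M+M^*)/2$ and $(M-M^*)/(2\mathrm i)$. Put $q=2p$ and let $H_{2l-1},H_{2l}$ be the Hermitian parts of $A_l$. A subspace is *invariant* if every $H_l$ preserves it. Its orthogonal complement is then invariant too.

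This section specifies the algorithm in terms of subspaces and linear maps, without choosing bases. Section 3 explains how to compute these objects.

### 2.1 The simplest case, a single block

Suppose some $H_l$ has no eigenspace of dimension greater than $2n/3$. Then its eigenspaces already divide $\mathbb C^n$ into sufficiently small pieces.

Otherwise each $H_l$ has exactly one such eigenspace $L_l$. Consider the chain
$$L_1\supseteq L_1\cap L_2\supseteq L_1\cap L_2\cap L_3\supseteq\cdots.$$
Each step loses fewer than $n/3$ dimensions. If the dimension ever falls to $2n/3$ or less, the first such term and its orthogonal complement both have dimension at most $2n/3$. If it never does, all the $H_l$ are scalar on the last term. We can remove that term, leaving fewer than $n/3$ dimensions.

The rest of this section extends the dichotomy to many interacting blocks.

### 2.2 Algorithm flow

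**Definition 1:** Let $m>0$ be real. An *$m$-partition* of a subspace $V$ is an ordered orthogonal decomposition $V=V_1\oplus\dots\oplus V_d$ into nonzero *blocks* such that
$$\dim V_i\le m,\qquad \dim V_i+\dim V_{i+1}>m .$$

Any ordered orthogonal decomposition into pieces of dimension at most $m$ gives an $m$-partition by *merging*. Discard the zero pieces, and from left to right add the next piece to the current group whenever the total dimension stays at most $m$. If $V\subseteq\mathbb C^n$ and $m\le n$, then
$$d\le 2n/m+1\le 3n/m. \tag{1}$$

Start with $m=n$ and the single block $V=\mathbb C^n$. Repeat the following round while $V\ne0$.

> **Input:** an $m$-partition of an invariant subspace $V$.
>
> Form the induced graph (Definition 3). For each connected component, in order of least vertex:
>
> - **If** it is in Solution form, output the summand given by Theorem 1.
> - **Else** cut every block of the component, as in Theorem 2.
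>
> Remove the summands that were output. Merge the remaining pieces into a $(2m/3)$-partition, and replace $m$ by $2m/3$.

All components in a round are treated with respect to the input partition. We write $H^l_{ji}:V_i\to V_j$ for the blocks of $H_l$.

### 2.3 Solution form

#### 2.3.1 Cuts and scans

Fix a round with parameter $m$. A subspace is *large* if its dimension exceeds $2m/3$, and *small* otherwise. A linear map between blocks is *strong* if its rank exceeds $2m/3$. Since blocks have dimension at most $m$:

- a large subspace of a block has codimension less than $m/3$;
- the kernel and cokernel of a strong map have dimension less than $m/3$;
- a Hermitian operator on a block has at most one large eigenspace.

A *cut* of a block is a $(2m/3)$-partition of it. A cut has at most three pieces, because four would have total dimension greater than $4m/3$. A chain from $0$ to $V_i$ whose successive quotients have dimension at most $2m/3$ determines a cut, by taking orthogonal differences and merging.

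**Lemma 1:** Each of the following determines a cut of $V_i$.

1. A Hermitian operator on $V_i$ with no large eigenspace.
2. Subspaces $L,L'\subseteq V_i$ such that $L$ is large, $L'$ has codimension at most $2m/3$, and $L\cap L'$ is small.
3. A cut of another block $V_j$, together with a strong map $E:V_j\to V_i$.

**Proof:** For 1, merge the eigenspaces in order of increasing eigenvalue.

For 2, use the chain $0\subseteq L\cap L'\subseteq L\subseteq V_i$. Its middle quotient has dimension at most the codimension of $L'$.

For 3, let $F_1\subseteq\dots\subseteq F_t=V_j$ be the partial sums of the given cut, and use
$$0\subseteq EF_1\subseteq\dots\subseteq EF_t\subseteq V_i .$$
Applying $E$ does not increase the dimension of a quotient, and the last quotient is the cokernel of $E$. ∎

Part 3 can be repeated along a path of any length with no loss in the bound $2m/3$.

**Definition 2:** Tests and scans. Let $V_i$ be a large block. There are two kinds of *test* on $V_i$, each with an associated *space*.

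- A *kernel test* is a linear map from $V_i$ to a block. Its space is its kernel.
- A *scalar test* is a Hermitian operator on $V_i$. Its space is its large eigenspace, or $0$ if it has none.

Given a list of tests with spaces $L_1,\dots,L_Q$, put $N_0=V_i$ and $N_k=N_{k-1}\cap L_k$. If $N_Q$ is large, the *scan* of the list returns $N_Q$. Otherwise let $k$ be the first index with $N_k$ small.

- If test $k$ is a kernel test and is strong, the scan returns this strong map.
- If test $k$ is a scalar test with no large eigenspace, the scan returns the cut of Lemma 1(1).
- In the remaining cases $L_k$ has codimension at most $2m/3$. The scan returns the cut of Lemma 1(2) with $L=N_{k-1}$ and $L'=L_k$.

#### 2.3.2 The induced graph and its paths

**Definition 3:** The induced graph. For every large block $V_i$ and every $j\ne i$, scan the kernel tests $H^1_{ji},\dots,H^q_{ji}$. Call this the *$(i,j)$-scan*. If it returns a strong map, then $V_j$ is also large.

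The vertices of the *induced graph* are the indices of the large blocks. Join $i$ and $j$ if the $(i,j)$-scan or the $(j,i)$-scan returns a strong map. If both do, use the lexicographically first. This map and its adjoint label the two directions of the edge:
$$E_{ji}:V_i\to V_j,\qquad E_{ij}=E_{ji}^* .$$

For a component $C$, let $r$ be its least vertex. Take the breadth-first tree rooted at $r$, visiting neighbours in increasing order. Define the *path maps* $T_i:V_r\to V_i$ by $T_r=I$ and $T_j=E_{ji}T_i$ when $i$ is the parent of $j$.

**Definition 4:** Pre-Solution form and Solution form. A component $C$ is in *Pre-Solution form* if no $(i,j)$-scan with $i\in C$ returns a cut and all its path maps are strong.

In that case let $\Pi_j$ be the orthogonal projection of $V_j$ onto $\operatorname{im}T_j$ for $j\in C$, and let $\Pi_j=0$ for $j\notin C$. The *root scan* is the scan of the following list of tests on $V_r$, with each group in lexicographic order:

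1. the kernel tests $(I-\Pi_j)H^l_{ji}T_i$, for $i\in C$, $1\le j\le d$ and $1\le l\le q$;
2. the scalar tests $T_i^*T_i$, for $i\in C$;
3. the scalar tests given by both Hermitian parts of $T_j^*H^l_{ji}T_i$, for $i,j\in C$ and $1\le l\le q$.

The component is in *Solution form* if, in addition, the root scan returns a large subspace.

**Lemma 2:** The root scan returns either a large subspace or a cut of $V_r$.

**Proof:** It suffices to show that none of its kernel tests is strong. If $j\in C$, then $I-\Pi_j$ has rank less than $m/3$, because $T_j$ is strong. If $j\notin C$, the $(i,j)$-scan returned neither a cut nor a strong map. So the maps $H^l_{ji}$ have a large common kernel, and each has rank less than $m/3$. ∎

**Theorem 1:** Let $C$ be in Solution form, and let $N\subseteq V_r$ be the result of its root scan. There are scalars $\alpha_i>0$ and $\beta^l_{ji}$ such that
$$T_i^*T_iv=\alpha_iv,\qquad T_j^*H^l_{ji}T_iv=\beta^l_{ji}v\qquad(v\in N;\ i,j\in C).$$
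The subspace $W_C=\bigoplus_{i\in C}T_iN$ is invariant. The map
$$\mathbb C^C\otimes N\to W_C,\qquad e_i\otimes v\mapsto\alpha_i^{-1/2}T_iv, \tag{2}$$
is unitary, and it identifies $H_l|_{W_C}$ with $h_l\otimes I_N$, where
$$(h_l)_{ji}=\beta^l_{ji}/\sqrt{\alpha_i\alpha_j}.$$

**Proof:** The scalars exist because $N$ lies in an eigenspace of every scalar test. Since $\dim\ker T_i<m/3<\dim N$, the map $T_i$ does not vanish on $N$, so $\alpha_i>0$. Hence $\alpha_i^{-1/2}T_i$ is an isometry on $N$. The images lie in mutually orthogonal blocks, so (2) is unitary.

Let $v\in N$ and $i\in C$. The kernel tests give $H^l_{ji}T_iv=0$ for $j\notin C$, and $H^l_{ji}T_iv\in\operatorname{im}T_j$ for $j\in C$. In the second case the vector
$$H^l_{ji}T_iv-(\beta^l_{ji}/\alpha_j)\,T_jv$$
lies in $\operatorname{im}T_j$ and is annihilated by $T_j^*$, so it is zero. Since $V$ is invariant,
$$H_lT_iv=\sum_{j=1}^dH^l_{ji}T_iv=\sum_{j\in C}(\beta^l_{ji}/\alpha_j)\,T_jv .$$
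This proves invariance, and dividing by $\sqrt{\alpha_i}$ gives the formula for $h_l$. ∎

For such a component the algorithm outputs the tuple $a_l=h_{2l-1}+\mathrm i\,h_{2l}$, $1\le l\le p$, and the multiplicity $\dim N$. It also records the orthonormal basis of $W_C$ that (2) produces from any orthonormal basis of $N$.

### 2.4 Equivalent problem

**Theorem 2:** If a component is not in Solution form, the data above determine a cut of each of its blocks. Consequently a round produces a $(2m/3)$-partition of the invariant subspace
$$V'=V\ominus\bigoplus_{C\text{ in Solution form}}W_C .$$

**Proof:** Let $C$ be a component that is not in Solution form. We first cut one of its blocks, using the first case that applies.

1. Some $(i,j)$-scan with $i\in C$ returned a cut. Take the lexicographically first.
2. Some path map is not strong. Let $T_j$ be the first in breadth-first order. Then $j\ne r$, and $T_j=E_{ji}T_i$ with both factors strong. Hence $\dim\ker T_j<2m/3$, while $\operatorname{rank}T_j\le2m/3$. The chain $0\subseteq\ker T_j\subseteq V_r$ determines a cut.
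3. The component is in Pre-Solution form. By Lemma 2 its root scan returns a cut.

Starting from this block, apply Lemma 1(3) along the edges of the spanning tree, directed away from the block. This cuts every block of $C$.

If $C$ is in Solution form, replace each $V_i$, $i\in C$, by $V_i\ominus T_iN$. This has dimension less than $m/3$, since $T_iN$ is large. Leave the small blocks unchanged. We now have an ordered orthogonal decomposition of $V'$ into small pieces, and merging finishes the round. The subspace $V'$ is invariant by Theorem 1. ∎

After at most $\lfloor\log_{3/2}n\rfloor+1$ rounds the remaining space is zero, since there can be no blocks when $m<1$. Let $(a^{(1)},\mu_1),\dots,(a^{(s)},\mu_s)$ be the tuples and multiplicities, in order of output. Define
$$\operatorname{Can}(A)_l=\bigoplus_{\nu=1}^s a^{(\nu)}_l\otimes I_{\mu_\nu}.$$
The recorded bases form a unitary matrix $U_A$ with $U_A^*A_lU_A=\operatorname{Can}(A)_l$.

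**Theorem 3:** The S.U.S problem for $A,B$ has a solution if and only if $\operatorname{Can}(A)=\operatorname{Can}(B)$. In that case $U_BU_A^*$ is a solution.

**Proof:** If the two forms agree, then $U_BU_A^*$ is clearly a solution.

Conversely, suppose $B_l=UA_lU^*$ for all $l$. We claim that the blocks in each round for $B$ are the images under $U$ of the blocks for $A$, in the same order. This holds at the start.

Suppose it holds at the start of a round. Every subspace and map in that round is built from the $H^l_{ji}$ by linear combinations, products, adjoints, kernels, images, eigenspaces, sums, intersections, orthogonal complements and orthogonal projections. Each of these constructions commutes with transport by $U$. Every choice depends only on dimensions, the order of eigenvalues and the order of indices. The two runs therefore make the same choices, and all their subspaces and maps correspond under $U$. This proves the claim.

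In particular, the two runs have the same numbers $\alpha_i$, $\beta^l_{ji}$ and $\dim N$, so they have the same outputs. ∎

### 2.5 Algorithm for the S.U.Eq problem

For $n'\times n$ matrices $A_l$, form the square tuple
$$\tilde A_0=\begin{pmatrix}I_{n'}&0\\0&0\end{pmatrix},\qquad \tilde A_l=\begin{pmatrix}0&A_l\\0&0\end{pmatrix},$$
and define $\tilde B$ in the same way. A unitary commuting with $\tilde A_0=\tilde B_0$ has the form $U'\oplus U$. It takes $\tilde A$ to $\tilde B$ exactly when $U'A_lU^*=B_l$ for all $l$. So S.U.Eq reduces to S.U.S for $p+1$ matrices of size $n+n'$.

This also gives a canonical form for S.U.Eq. Conjugate $\operatorname{Can}(\tilde A)$ by a unitary, chosen by a fixed deterministic rule, that takes its zeroth matrix to $\tilde A_0$. Then read off the upper right blocks.

Conversely, adjoining the pair $(I,I)$ turns an S.U.S problem into an S.U.Eq problem. Lower bounds for S.U.S with $p$ matrices therefore apply to square S.U.Eq with $p+1$ matrices.

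## 3 Computational Complexity

### 3.1 The model

A complex number is stored as two real numbers. Real arithmetic operations and three-way comparisons are exact and cost one unit. A *root instruction* takes a monic real polynomial of degree $k$ whose roots are all real. It returns the roots in nondecreasing order, with multiplicity, at cost $k^2$. This includes square roots.

Real data affect indices and control flow only through comparisons. Thus, for fixed $n$ and $p$, an algorithm of bounded cost unfolds into a finite computation tree.

**Definition 5:** A pair $(\kappa,\theta)$ with $\kappa\ge0$ and $\theta>2$ is *admissible* if the following hold for matrices of size at most $k$.

1. A *batch* of length $Q$ costs $O((Q+k^\kappa)k^\theta)$. A batch is a list of products $XM_1,\dots,XM_Q$, a list $M_1X,\dots,M_QX$, or a sum $\sum_{l\le Q}M_lM_l'$.
2. Orthonormal bases of a kernel and an image, and a unitary diagonalization of a Hermitian matrix, cost $O(k^{\kappa+\theta})$.

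Sums, intersections, orthogonal complements and orthogonal projections of subspaces then also cost $O(k^{\kappa+\theta})$.

The pair $(0,3)$ is admissible by classical methods. To diagonalize, use Householder reduction to tridiagonal form, apply the root instruction to the characteristic polynomial of each unreduced block, and obtain eigenvectors from the three-term recurrence.

The pair $(\kappa,\omega_\kappa-\kappa+\varepsilon)$ is admissible for every $\kappa\ge0$ and $\varepsilon>0$. Indeed, $\omega_\kappa\ge\max(\omega,2+\kappa)$. The exponent is the same over $\mathbb R$ and $\mathbb C$, and is unchanged when the three dimensions are permuted [17, 22]. Dividing a batch into groups of $\lceil k^\kappa\rceil$ matrices therefore gives condition 1.

For condition 2 we use two deterministic algorithms, each taking $O(k^{\omega+\varepsilon})$ field operations. One finds bases of kernels and images [23]. The other finds the Frobenius form together with a transformation matrix [24]. Bases are orthonormalized within the same bound by block recursive Cholesky factorization of their Gram matrices. For a Hermitian matrix, the polynomial of each companion block has distinct real roots. The root instruction and synthetic division give the eigenvectors of all these blocks at cost $O(k^2)$. We transform them back and orthonormalize.

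### 3.2 The upper bound

Fix an admissible pair. Diagonalizing the scalar tests separately would not exploit rectangular multiplication. The next lemma treats them together.

**Lemma 3:** Given Hermitian $k\times k$ matrices $M_1,\dots,M_Q$, one can decide whether they have a common eigenspace of dimension greater than $2k/3$, and if so compute it and its eigenvalues, at cost $O((Q+k^\kappa)k^\theta)$.

**Proof:** For $\lambda\in\mathbb R^Q$ put
$$R_\lambda=\sum_l\operatorname{im}(M_l-\lambda_lI)=\operatorname{im}\sum_l(M_l-\lambda_lI)^2 .$$
The common eigenspace for $\lambda$ is $R_\lambda^\perp$. Call $\lambda$ *dominant* if $\dim R_\lambda<k/3$. There is at most one dominant $\lambda$. A candidate can be checked, and its eigenspace found, with one batch and one kernel computation.

The case $k=1$ is immediate. For $k\ge2$ we produce at most two candidates recursively. Split the coordinates as evenly as possible, $\mathbb C^k=E_1\oplus E_2$, and write $M_l^{ab}:E_b\to E_a$ for the blocks. Put
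$$Y_1=\sum_l\operatorname{im}M_l^{12}\subseteq E_1,\qquad Y_2=\sum_l\operatorname{im}M_l^{21}\subseteq E_2 .$$
Exchanging the halves if necessary, assume $t=\dim Y_2\ge\dim Y_1$. Define
$$Z=\Big(\sum_lM_l^{11}M_l^{12}\Big)Y_2,\qquad E_1'=E_1\ominus(Y_1+Z),\qquad E_2'=E_2\ominus Y_2 .$$
Then $E'=E_1'\oplus E_2'$ has dimension at least $k-3t$. Since $M_l^{21}E_1\subseteq Y_2$, the compressions $M_l'$ of the $M_l$ to $E'$ are block diagonal.

Suppose $\lambda$ is dominant. Consider the linear map
$$Y_2\to R_\lambda,\qquad y\mapsto\sum_l(M_l-\lambda_lI)M_l^{12}y .$$
Its $E_2$-component is $\big(\sum_lM_l^{21}M_l^{12}\big)y$. The operator in parentheses is positive semidefinite with image $Y_2$, so the map is injective. Its $E_1$-component lies in $Z+Y_1$. Its image is therefore orthogonal to $E'$, and
$$\dim(R_\lambda\cap E'^\perp)\ge t .$$

The space $R'_\lambda=\sum_l\operatorname{im}(M_l'-\lambda_lI)$ lies in the orthogonal projection of $R_\lambda$ to $E'$. Hence
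$$\dim R_\lambda'\le\dim R_\lambda-t<\frac{k-3t}{3}\le\frac{\dim E_1'+\dim E_2'}{3}.$$
Since the $M_l'$ are block diagonal, $R'_\lambda$ is the direct sum of the corresponding spaces for $E_1'$ and $E_2'$. So $\lambda$ is dominant for the compression to at least one nonzero $E_a'$.

We recurse on the nonzero $E_a'$ and check the returned candidates against the original matrices. The spaces $Y_1,Y_2$ are the images of $\sum_lM_l^{12}M_l^{21}$ and $\sum_lM_l^{21}M_l^{12}$. Thus the work outside the recursive calls consists of a bounded number of batches and subspace operations. There are at most two calls, each of size at most $\lceil k/2\rceil$. Since $\theta>2$, the costs of the levels form a geometric series. ∎

**Lemma 4:** A scan of $Q$ tests costs $O((Q+m^\kappa\log2Q)\,m^\theta)$.

**Proof:** Consider a sublist of length $Q'$. The common kernel of its kernel tests $G$ is $\ker\sum G^*G$. The spaces of its scalar tests have a large intersection exactly when those operators have a large common eigenspace, and then the two coincide. Lemma 3 finds this eigenspace, because the block has dimension at most $m$.

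So at cost $O((Q'+m^\kappa)m^\theta)$ we can decide whether the spaces of the sublist meet a given subspace in a large subspace, and compute the intersection if they do.

Apply this first to the whole list. If $N_Q$ is small, use bisection. Maintain indices $a<b$ such that $N_a$ is large and known, and $N_b$ is small. Intersect $N_a$ with the spaces of tests $a+1,\dots,\lfloor(a+b)/2\rfloor$, and update $a$ or $b$. This uses $O(\log2Q)$ sublists of total length $O(Q)$.

We end with the index $k$ of Definition 2 and the space $N_{k-1}$. At most one diagonalization and a bounded number of subspace operations then produce the result. ∎

**Theorem 4:** In the model of Section 3.1, $\operatorname{Can}(A)$ and $U_A$ can be computed deterministically, and the S.U.S problem solved, at cost

1. $O(pn^3)$, using classical linear algebra;
2. $O((p+n^\kappa)\,n^{\omega_\kappa-\kappa+\varepsilon})$, for every fixed $\kappa\ge0$ and $\varepsilon>0$.

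The same bounds hold for S.U.Eq of $n'\times n$ matrices, with $n+n'$ in place of $n$.

**Proof:** Store an orthonormal basis of each block, and the matrices $H^l_{ji}$ in these bases. Every executed round has $1\le m\le n$. Put
$$\Phi=(q+m^\kappa\log2q)\,m^\theta .$$
The round consists of the following work.

- The $(i,j)$-scans and the construction of the graph cost $O(d^2\Phi)$, by Lemma 4.
- The path maps, the projections and the spreading of cuts take $O(d)$ single matrix operations, since a cut has at most three pieces. They cost $O(d\Phi)$.
- For a component $C$, forming the list for the root scan takes $O(|C|d)$ batches of length $q$. The list has length $Q\le4|C|dq$, and $\log2Q=O(|C|d\log2q)$. Forming it, scanning it and writing any output therefore cost $O(|C|d\Phi)$. The sum over components is $O(d^2\Phi)$.
- The new bases are obtained by a unitary change inside each old block. Updating the $H^l_{ji}$ takes $O(d^2)$ batches. Updating the basis vectors in $\mathbb C^n$ takes $O(dn/m)$ products of matrices of size at most $m$.

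By (1), the round costs
$$O\big((p+m^\kappa\log2p)\,n^2m^{\theta-2}\big).$$
The values of $m$ decrease geometrically and $\theta>2$, so the total is $O((p+n^\kappa\log2p)\,n^\theta)$. This also covers comparing two canonical forms and computing $U_BU_A^*$.

For part 1, take $(\kappa,\theta)=(0,3)$. For part 2, take $\theta=\omega_\kappa-\kappa+\varepsilon/2$ and use
$$n^\kappa\log2p=n^\kappa\log(2p/n^\kappa)+\kappa n^\kappa\log n\le2p+\kappa n^\kappa\log n .$$
The statement for S.U.Eq follows from Section 2.5. ∎

### 3.3 The lower bound

The *rank* of a real bilinear map $\phi$ is the least number of terms in an expression $\phi(x',x'')=\sum_s\lambda_s(x')\lambda_s'(x'')v_s$, with linear forms $\lambda_s,\lambda'_s$ and constant vectors $v_s$. Its *border rank* $\underline R(\phi)$ is the least $\rho$ such that $\phi$ is a limit of maps of rank at most $\rho$. We write $\langle k,k,pk\rangle$ for the map
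$$(X;Y_1,\dots,Y_p)\mapsto(XY_1,\dots,XY_p)$$
on real $k\times k$ matrices.

We first encode the graph of this map in S.U.S, using a Cayley transform.

**Lemma 5:** Let $n\ge5k$. There are $p$-tuples $A^+,A^-$ of $n\times n$ matrices, whose entries are affine functions of real $k\times k$ matrices $X,Y_l,Z_l$, that are simultaneously unitarily similar if and only if $Z_l=XY_l$ for all $l$.

**Proof:** Put
$$K=\begin{pmatrix}0&X\\-X^T&0\end{pmatrix},\qquad \hat Y_l=\begin{pmatrix}0\\Y_l\end{pmatrix},\qquad \hat Z_l=\begin{pmatrix}Z_l\\0\end{pmatrix}.$$
Let $t=n-2k\ge3k$, and form the $2k\times t$ matrices
$$F_l^\pm=\big[\,I\pm K\ \big|\ \hat Y_l\pm\hat Z_l\ \big|\ 0\,\big].$$
With $D=\operatorname{diag}(1,\dots,t)$ and $J$ the $t\times t$ all-ones matrix, define
$$A_l^\pm=\begin{pmatrix}0&0\\0&D\end{pmatrix}+\mathrm i\begin{pmatrix}0&F_l^\pm\\(F_l^\pm)^T&J\end{pmatrix}.$$

A unitary taking $A^+$ to $A^-$ commutes with the Hermitian part $0\oplus D$. It therefore has the form $U_0\oplus\Delta$ with $\Delta$ diagonal. The other Hermitian part gives $\Delta J\Delta^*=J$, so $\Delta$ is scalar, and we may take $\Delta=I$. Thus the tuples are unitarily similar exactly when some unitary $U_0$ satisfies $U_0F_l^+=F_l^-$ for all $l$.

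The matrix $K$ is real and skew-symmetric, so $I+K$ is invertible. The equation in the first $2k$ columns says that $U_0=(I+K)^{-1}(I-K)$, and this matrix is always unitary. The remaining equations say
$$(I-K)(\hat Y_l+\hat Z_l)=(I+K)(\hat Y_l-\hat Z_l).$$
This simplifies to $\hat Z_l=K\hat Y_l$, that is, $Z_l=XY_l$. ∎

The next lemma extracts an approximate multiplication algorithm from any system of quadratic equations that certifies a product. The system may be singular, so we regularize it by the quadratic penalty method.

We use two standard facts from real algebraic geometry [25]. A *slab* means a set $O\times(0,\delta_0)$, where $O$ is a nonempty open box and $\delta_0>0$.

- **(a)** A semialgebraic map on an open set is analytic outside a relatively closed semialgebraic subset of smaller dimension.
- **(b)** If a slab is partitioned into finitely many semialgebraic sets, one of them contains a slab.

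Fact (b) follows from cylindrical decomposition, by taking the lowest band above height $0$ over an open cell of the base.

**Lemma 6:** Let $\phi(x)$ be bilinear in $x=(x',x'')$. Consider $\tau$ real equations
$$f_t=\ell_t\ell_t'-\ell_t''=0,\qquad 1\le t\le\tau,$$
where $\ell_t,\ell_t',\ell_t''$ are affine forms in $x$ and in further variables $w=(z,y)$. Suppose that every real solution has $z=\phi(x)$, and that a real solution exists for every $x$ in a nonempty open box $\Omega$. Then $\underline R(\phi)\le6\tau$.

**Proof:** Put $g=\sum_tf_t^2$. For $x\in\Omega$, a vector $\xi$ of the same length as $w$, and $\delta>0$, let $w(x,\xi,\delta)$ be the lexicographically least minimizer of
$$g(x,w)+\delta\|w-\xi\|^2 .$$
The set of minimizers is nonempty and compact, so this defines a semialgebraic map.

Fix $x$ and $\xi$, and choose $w^\circ$ with $g(x,w^\circ)=0$. The minimum is at most $\delta\|w^\circ-\xi\|^2$. As $\delta\to0$, the minimizer therefore stays bounded and $g(x,w)\to0$. Every limit point is a solution of the system, so
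$$z(x,\xi,\delta)\to\phi(x). \tag{3}$$

*Second derivatives.* By (a) and (b), the map $w$ is analytic on a slab with coordinates $((x,\xi),\delta)$. Fix $\eta>0$, a component $F$ of $z-\phi$, and two coordinates $x_i,x_j$. Partition the slab according to whether $\partial_i\partial_jF$ is greater than $\eta$, less than $-\eta$, or in $[-\eta,\eta]$.

Neither of the first two sets contains a slab. If one did, then for a fixed base point and a fixed small $\sigma>0$, the second difference
$$F(x+\sigma e_i+\sigma e_j)-F(x+\sigma e_i)-F(x+\sigma e_j)+F(x)$$
would have absolute value at least $\sigma^2\eta$ for all small $\delta$. This contradicts (3). By (b), the third set contains a slab.

Repeat this for all $F,i,j$, shrinking the slab each time. We obtain a point $(x^0,\xi^0,\delta^0)$ near which $w$ is analytic, and at which all second derivatives of $z-\phi$ in $x$ have absolute value at most $\eta$.

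*Rank.* The minimizer satisfies
$$\nabla_wg(x,w)+2\delta(w-\xi)=0. \tag{4}$$
Let $\Lambda=\nabla_w^2g+2\delta^0I$, evaluated at the chosen point. Differentiating (4) in $\xi$ gives $\Lambda\,\partial w/\partial\xi=2\delta^0I$, so $\Lambda$ is invertible.

Expand
$$w(x^0+h,\xi^0,\delta^0)=w_0+w_1(h)+w_2(h)+O(\|h\|^3),$$
with $w_1$ linear and $w_2$ quadratic. Let $\Gamma$ be the homogeneous quadratic term in the Taylor expansion of $\nabla_wg$ at $(x^0,w_0)$. The terms of degree two in (4) give
$$w_2(h)=-\Lambda^{-1}\Gamma(h,w_1(h)).$$

Now
$$\nabla_wg=2\sum_tf_t\,\big(\ell_t\nabla_w\ell_t'+\ell_t'\nabla_w\ell_t-\nabla_w\ell_t''\big),$$
and the gradients on the right are constant vectors. The quadratic term of each summand is a sum of three expressions, each a product of two linear forms times a constant vector. One comes from the quadratic term of $f_t$, and two come from its linear term. So the $z$-component of $w_2(h)$ is a sum of $3\tau$ such expressions.

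Write $h=(h',h'')$. The part of this sum that is bilinear in $h'$ and $h''$ has rank at most $6\tau$. Its coefficients are mixed second derivatives of $z$, so they are within $\eta$ of the coefficients of $\phi$. Since $\eta$ was arbitrary, $\underline R(\phi)\le6\tau$. ∎

**Theorem 5:** There is an absolute constant $c>0$ with the following property. Let $p\ge1$, $n\ge5$ and $k=\lfloor n/5\rfloor$. In the model of Section 3.1, every deterministic algorithm deciding S.U.S for $p$-tuples of $n\times n$ matrices has worst-case cost at least
$$c\,\underline R(\langle k,k,pk\rangle).$$
The same holds for a verifier, that is, an algorithm that receives an additional real vector and accepts for some such vector exactly when the tuples are unitarily similar.

For fixed $\kappa\ge0$ and $p=\lceil n^\kappa\rceil$, this bound is $\Omega(n^{\omega_\kappa})$. Hence the deterministic exponent of S.U.S in this model is exactly $\omega_\kappa$.

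**Proof:** Let $\tau$ be the worst-case cost. Run the algorithm on the instances of Lemma 5. Write $x=(X;Y_1,\dots,Y_p)$, $z=(Z_1,\dots,Z_p)$ and $\phi=\langle k,k,pk\rangle$. The input entries are affine in $(x,z)$.

Fix a path of the computation tree, and introduce a variable for each value computed along it. In the case of a verifier, also introduce variables for the certificate. We describe the path by equations of the form used in Lemma 6. Below, $y,y',y_i$ denote fresh variables.

- An addition, subtraction or multiplication takes one equation.
- A division $v=a/b$ is described by $vb=a$ and $by=1$.
- The comparison outcome $v=0$ takes one equation. The outcome $\pm v>0$ is described by $y^2=\pm v$ and $yy'=1$.
- For a root instruction with outputs $r_1,\dots,r_s$, impose $r_{i+1}-r_i=y_i^2$. Expand the product of the $s$ corresponding linear factors one factor at a time, and equate its coefficients with those of the given polynomial. This takes $O(s^2)$ equations.

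There are $O(\tau)$ equations in all. They have a real solution exactly when the input follows the path, for some certificate in the case of a verifier.

Every point $(x,\phi(x))$ follows one of finitely many accepting paths. The corresponding sets of $x$ are semialgebraic and cover the whole space, so one of them contains an open box. By correctness of the algorithm and Lemma 5, every solution of the equations for that path has $z=\phi(x)$. Lemma 6 gives $\underline R(\phi)=O(\tau)$.

Finally, border rank bounds the exponent by Bini's theorem [26]; see also [17, 22]. For $k\ge2$ it gives
$$\underline R(\langle k,k,pk\rangle)\ge k^{\omega(1,1,1+\log_kp)}.$$
If $p=\lceil n^\kappa\rceil\ge k^\kappa$, the right side is at least $k^{\omega_\kappa}$. Theorem 4 supplies the matching upper bound on the exponent. ∎

## 4 Exact Arithmetic, Canonical Features

### 4.1 Exact arithmetic

Like the bound in [1], our bounds count operations. The algorithm decides ranks and equalities exactly, and we make no claim about bit complexity or floating-point stability. Apart from the square roots used for normalization, it needs the root instruction only for the diagonalization at the end of a root scan. This occurs at most once per component in each round.

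### 4.2 Classification under Simultaneous Unitary Similarity

By Theorem 3, the ordered list $(a^{(\nu)},\mu_\nu)$ is a complete invariant. It is also the finest decomposition of the tuple. Call a tuple *irreducible* if no nonzero proper subspace is preserved by all its matrices and their adjoints.

**Theorem 6:** The tuples $a^{(\nu)}$ are irreducible, and no two of them are unitarily similar. If $\operatorname{Can}(A)=\operatorname{Can}(B)$, the solutions of the S.U.S problem are exactly the matrices
$$U_B\Big(\bigoplus_\nu I\otimes G_\nu\Big)U_A^*,$$
where each $G_\nu$ is an arbitrary unitary matrix of size $\mu_\nu$.

**Proof:** Let $G$ be a unitary commuting with $A$. Apply the proof of Theorem 3 with $B=A$ and $U=G$. For each component in Solution form, it shows that $G$ preserves $N$ and $W_C$, and that $GT_iv=T_iGv$ for $v\in N$. Under (2), $G$ therefore acts on $W_C$ as $I\otimes G|_N$.

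Conversely, every matrix $\bigoplus_\nu I\otimes G_\nu$ commutes with $\operatorname{Can}(A)$. So these are exactly the unitaries commuting with $\operatorname{Can}(A)$, which proves the description of the solutions.

Suppose $a^{(\nu)}$ and its adjoints preserved a nonzero proper subspace, with orthogonal projection $P$. Then $(2P-I)\otimes I$, extended by the identity, would be a commuting unitary not of the stated form. If two different outputs were unitarily similar, exchanging one copy of each would also give a commuting unitary not of that form. Both are impossible. ∎

Thus the cost in Theorem 4 also covers testing irreducibility, finding all irreducible summands with their multiplicities, and describing all solutions.

## 5 Conclusion

Accumulating defects of small rank replaces up to $n$ refinement steps by $O(\log n)$ rounds with geometrically decreasing cost bounds. In exact real arithmetic with root extraction, this lowers the deterministic cost of S.U.S from $O(pn^4)$ to $O(pn^{\omega+\varepsilon})$, and it yields a canonical form and an algorithm for S.U.Eq. For $p=\lceil n^\kappa\rceil$, verifying a solution, deciding whether one exists and computing the canonical form all have the same deterministic exponent $\omega_\kappa$ in this model. We leave open whether the decision problem attains this exponent deterministically without root extraction.
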